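# Limits of Mass-Imputation into an Unequal-Probability Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper finds how accurately the mean of a probability sample can be mass-imputed from an independent nonprobability sample when the propensity score is known. Outcomes are bounded, and the $k$ covariates have densities bounded away from zero and infinity on a cube. The outcome regression has Hölder smoothness $\alpha>0$. The density ratio of the two samples has smoothness $\beta\ge0$, and the design weights reveal it exactly, but only at survey units. With a known covariate density and two samples of size $N$, the minimax error is of order $N^{-1/2}+N^{-(2+2\beta/k)s/(2s+k)}$, where $s=\alpha+\beta$. With an unknown density it is $N^{-1/2}+N^{-s/k}$, up to a subpolynomial factor. In particular, with a Lipschitz regression, merely bounded weights and $k\ge3$, no estimator has the doubly robust root-$N$ rate that has been stated for Double Score Matching. We also give the rates for a much larger nonprobability sample and, when the density is known, for samples that share linked units.

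## 1. Introduction

This paper gives lower bounds for mass-imputation, together with an estimator that attains or nearly attains them. A nonprobability sample $S_A$ contains covariates and an outcome. A probability sample $S_B$ contains covariates and design weights. We ask how much a correct propensity score helps in filling in the outcomes of $S_B$.

Kalay (2021) does this by Double Score Matching (DSM), which matches on a propensity score and a prognostic score (see also Antonelli et al., 2018; Yang and Zhang, 2023). That paper has two targets: the mean $\mu_B$ of the conditional outcomes in $S_B$, and the population mean $\mu$. Its Theorem 1 states that DSM estimates $\mu_B$ at rate $N_B^{-1/2}$ if either score model is correct, for any fixed number $k$ of covariates. Its propensity score is defined relative to the population, as in Chen, Li and Wu (2020), and its simulations draw $S_B$ with unequal probabilities.

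The target $\mu_B$ looks like the easier one, but with a known propensity score it is the harder one. Inverse propensity weights move $S_A$ to the population. Moving $S_A$ to $S_B$ also requires the survey inclusion probabilities of the units in $S_A$. These are recorded only for the units in $S_B$. So the analyst has exact importance weights, but on the sample that has no outcomes.

We solve this problem for independent samples, bounded outcomes, densities bounded above and below, and Hölder smoothness. Theorem 1 gives the minimax rate up to constants when the covariate density is known. Observing weights of smoothness $\beta$ acts, in the main nonparametric term, like raising the survey size from $N_B$ to $N_B^{1+2\beta/k}$. Theorem 2 gives the rate for an unknown density, up to a subpolynomial factor. With comparable sample sizes, a Lipschitz regression, merely bounded weights and $k\ge3$, its exponent is $1/k$. This is the exponent of matching on all covariates (Abadie and Imbens, 2006), which the two scores were meant to improve. Theorem 3 finds, for a known density, how many linked records restore the root-$N_B$ rate.

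The closest results are those of Robins et al. (2008, 2009). They study functionals that are bilinear in two functions of total smoothness $s$, both seen through noise. With a known or sufficiently smooth covariate density, their nonparametric rate is $N^{-2s/(2s+k)}$. Our exponent agrees with theirs when $\beta=0$ and is strictly larger when $\beta>0$. Their lower bound does not carry over, because exact weights expose the small perturbations on which it rests. The main new step here is to hide those perturbations under a random smooth function built at all scales, without losing a logarithm.

The other ingredients have precedents. Our estimator combines the second-order correction of Robins et al. (2008) with interpolation as a control variate, which is the source of the exponent $1+2\beta/k$ in Monte Carlo integration (Bakhvalov, 1959). Predicting survey inclusion probabilities for nonprobability units is discussed by Elliott and Valliant (2017). For an unknown density we expand an inverse Gram matrix, in the spirit of Liu et al. (2017), and we match moments as in Wu and Yang (2016) and Zeng et al. (2024). Hou and Li (2026) show that a rough density also changes the minimax rate for conditional treatment effects. Armstrong and Kolesár (2021) give lower bounds conditional on the covariates, which removes any role for the propensity score, whereas our bounds are unconditional. Liu, Li and Wu (2026) analyze nearest neighbor mass-imputation for $\mu$.

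Section 2 contains the model, the estimator and the main bounds. Section 3 treats linked units, Section 4 works out special cases, and Section 5 concludes. The proofs are in the Appendix.

## 2. Mass Imputation with Unequal Weights

Let the population have covariate density $p_0$ on $[0,1]^k$. Write $\pi^A(x)$ for the propensity score, $\pi^B(x)$ for the survey inclusion probability, and $d_i=1/\pi^B(x_i)$ for the design weight. With $m(x)=E[y\mid x]$, the target is

$$\mu_B=\frac1{N_B}\sum_{i\in S_B}m(x_i).$$

Fix $L\ge2$. For $\gamma>0$, let $\mathcal H^\gamma(L)$ contain the functions whose derivatives of order at most $\lceil\gamma\rceil-1$ are bounded by $L$, with those of the highest order Hölder continuous with exponent $\gamma-\lceil\gamma\rceil+1$ and constant $L$. Let $\mathcal H^0(L)$ contain the measurable functions bounded by $L$.

**Assumption 1.** *$S_A$ consists of $N_A$ independent draws with covariate density $p\propto\pi^Ap_0$. $S_B$ consists of $N_B\le LN_A$ independent draws with covariate density $q\propto\pi^Bp_0$. The samples are independent. The outcome lies in $[0,1]$, has the same law given $x$ in both samples, and is observed only in $S_A$.*

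The proofs in Kalay (2021) likewise treat the samples as separate groups of independent draws. If they share units that can be linked, there is more information, and Section 3 applies instead.

**Assumption 2.** *The density $p$ and the ratio $w=q/p$ take values in $[1/L,L]$. For known $\alpha>0$ and $\beta\ge0$, we have $m\in\mathcal H^\alpha(L)$ and $w\in\mathcal H^\beta(L)$.*

Kalay (2021) assumes a Lipschitz regression and no smoothness of the design. This corresponds to $\alpha=1$ and $\beta=0$.

**Assumption 3.** *The value $w_i=w(x_i)$ is observed for every $i\in S_B$.*

Since $w_i\propto1/\{d_i\pi^A(x_i)\}$, this is what a known propensity score and normalized design weights provide. Every distribution in our lower bounds can be realized with a constant propensity score, $p_0=p$ and $\pi^B\propto w$. The bounds therefore apply to any doubly robust estimator whose propensity model contains that constant.

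Throughout, $s=\alpha+\beta$. The positive constants $c$ and $C$ depend only on $k,\alpha,\beta,L$, and $N_B$ is assumed to exceed such a constant.

### 2.1. Double Score Matching

An example shows what goes wrong with the two scores. It uses a centered cube and normal errors to keep the arithmetic simple.

**Proposition 1.** *Let $x$ be uniform on $[-1,1]^3$ in the population, and let*

$$\pi^A(x)=\frac{1}{1+e^{-x_1}},\qquad \pi^B(x)\propto1+x_3^2,\qquad y=x_2+x_3^2-\tfrac13+\epsilon,$$

*with $\epsilon$ standard normal and independent of $x$. Draw two independent samples with sizes tending to infinity. Run DSM with a fixed number of matches on the true propensity score and the limiting linear prognostic score. Then DSM and its de-biased version converge in probability to $0$, while $\mu_B$ converges in probability to $1/15$.*

*Proof.* Appendix A.1.

Thus Lemma 3 of Kalay (2021), on which its Theorem 1 rests, fails for unequal-probability surveys. If its sampling assumption is read as excluding such surveys, the example shows that the lemma cannot be extended to them. Another estimator could handle this particular example. The theorems below concern all estimators.

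### 2.2. An Estimator that Uses the Weights

Choose $h$ with $1/h$ an integer, and partition $[0,1]^k$ into cubic cells $I$ of side $h$. Let $b_I$ be a vector of Lebesgue-orthonormal functions spanning the polynomials of degree at most $\lceil\max(\alpha,\beta)\rceil$ on $I$, and vanishing elsewhere. Put $G_I=\int b_Ib_I^\top p$.

**Step-1** Split $S_A$ evenly into $A_0,A_1,A_2$ and $S_B$ evenly into $B_1,B_2$.

**Step-2** From $A_1$, compute a piecewise polynomial regression on cubes of side about $N_A^{-1/(2\alpha+k)}$. Let $\hat m$ be its $L^2$ projection onto $\mathcal H^\alpha(L)$. Details are in Appendix A.2.

**Step-3** If $\beta>0$, let $\hat w$ be the element of $\mathcal H^\beta(L)$ of least $L^2$ norm that satisfies $\hat w(x_i)=w_i$ for all $i\in B_1$. If $\beta=0$, let $\hat w=0$.

**Step-4** Set $\Gamma_I=G_I^{-1}$ and $K(x,x')=\sum_Ib_I(x)^\top\Gamma_Ib_I(x')$.

**Step-5** With $\hat e_j=y_j-\hat m(x_j)$, report

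$$\hat\mu_B=\frac1{N_B}\sum_{i\in S_B}\hat m(x_i)+\frac1{|A_2|}\sum_{j\in A_2}\hat w(x_j)\hat e_j+\frac1{|A_2||B_2|}\sum_{i\in B_2}\sum_{j\in A_2}\Big(1-\frac{\hat w(x_i)}{w_i}\Big)K(x_i,x_j)\hat e_j.\tag{1}$$

The second term weights residuals by the imputed ratio $\hat w$. The third matches survey units to nearby donors in order to correct the error of $\hat w$. That error is observed exactly on $B_2$, so its small size reduces the matching variance. Step-4 requires $p$. The subsample $A_0$ is reserved for the case where $p$ is unknown.

### 2.3. Asymptotic Results

**Lemma 1.** *Under Assumptions 1 and 2 with $p$ known, compute (1) with $\tilde w(x_i)$ in place of $w_i$, where $\tilde w\in\mathcal H^\beta(L)$ is a fixed function with values in $[1/L,L]$. Then*

$$\{E(\hat\mu_B-\mu_B)^2\}^{1/2}\le C\Big\{N_A^{-1/2}+N_A^{-\frac{\alpha}{2\alpha+k}}\big(N_B^{-1/2}+\|\tilde w-w\|_\infty\big)+h^s+\frac{N_B^{-\beta/k}}{\sqrt{N_AN_Bh^k}}\Big\}.$$

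*Proof.* Appendix A.2.

Assumption 3 is the case $\tilde w=w$. The lemma also shows that an error of order $N_B^{-1/2}$ in $\tilde w$ costs nothing in rate. Such an error arises when a propensity parameter is fitted on held-out data.

Let $\mathcal R$ be the minimax root mean squared error for $\mu_B$ under Assumptions 1–3, over estimators that may depend on $p$. Define

$$r_1=N_A^{-1/2},\qquad r_2=N_B^{-1/2}N_A^{-\frac\alpha{2\alpha+k}},\qquad r_3=\big(N_AN_B^{1+2\beta/k}\big)^{-\frac s{2s+k}}.$$

**Theorem 1.** *Under Assumptions 1–3 with $p$ known,*

$$c\,(r_1+r_2+r_3)\le\mathcal R\le C\,(r_1+r_2+r_3).$$

*The lower bound already holds with a constant propensity score, uniform covariates in the population and a binary outcome.*

*Proof.* Appendix A.3.

The term $r_1$ is outcome noise, and $r_2$ is the cost of predicting the particular units in $S_B$. The term $r_3$ is the cost of the unequal design. By comparison, if $\pi^A$ is known and bounded away from zero, the ratio $\sum_{S_A}(y_j/\pi_j^A)/\sum_{S_A}(1/\pi_j^A)$ estimates $\mu$ at rate $r_1$ in every dimension.

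### 2.4. Unknown Covariate Density

Kalay (2021) assumes only that the covariate density is bounded above and below. Let $\mathcal R'$ be the minimax root mean squared error under Assumptions 1–3 when the estimator may not depend on $p$.

**Theorem 2.** *Under Assumptions 1–3 with $p$ unknown, and with $r=r_1+r_2+r_3$,*

$$c\Big\{r+N_A^{-s/k}e^{-C\sqrt{\log N_A}}\Big\}\le\mathcal R'\le C\Big\{r+\Big(\frac{\log^2N_A}{N_A}\Big)^{s/k}\Big\}.$$

*Moreover, an estimator that uses neither the weights nor the propensity score has error at most $C\{N_B^{-1/2}+(\log^2N_A/N_A)^{s/k}\}$.*

*Proof.* Appendix A.4.

The two bounds on $\mathcal R'$ differ by a factor $N_A^{o(1)}$, which we do not remove. When the density is unknown and $N_A\asymp N_B$, the last statement shows that a known propensity score and exact weights do not improve the exponent at all.

## 3. Making Use of Linked Units

Two samples from one finite population may overlap. With a constant propensity score, each survey unit appears in $S_A$ with probability equal to the sampling fraction of $S_A$. If the records can be linked, its outcome is then known. We model this as follows.

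**Assumption 1′.** *Assumption 1 holds, except that the outcome of each unit of $S_B$ is also revealed, independently, with known probability $\lambda\in(0,1]$.*

**Theorem 3.** *Under Assumptions 1′, 2 and 3 with $p$ known, the minimax root mean squared error for $\mu_B$ lies between constant multiples of*

$$r_1+r_2+\min\Big\{r_3,\ \frac{N_B^{-\beta/k}}{\sqrt{\lambda N_B}}\Big\}.$$

*The constants do not depend on $\lambda$.*

*Proof.* Appendix A.3.

Suppose that $r_3\sqrt{N_B}\to\infty$. Linkage then restores the rate $N_B^{-1/2}$ exactly when $\lambda$ is at least of order $N_B^{-2\beta/k}$. Merely bounded weights require a fixed fraction of the survey to be linked. For smooth weights a vanishing fraction is enough.

## 4. Special Cases

### 4.1. Samples of Comparable Size

Let $N_A\asymp N_B\asymp N$ and $\alpha=1$, with no linked units. Table 1 gives the exponent $v$ in the minimax rate. The rate is $N^{-v}$ for a known density and $N^{-v+o(1)}$ for an unknown one.

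**Table 1.** Minimax exponents for $\mu_B$. Each formula is capped at $1/2$.

| Density | Weights | Formula | $k=3$ | $k=4$ | $k=5$ | $k=6$ |
|---|---|---|---|---|---|---|
| Known | Bounded | $2/(k+2)$ | 2/5 | 1/3 | 2/7 | 1/4 |
| Known | Lipschitz | $4(k+1)/\{k(k+4)\}$ | 1/2 | 1/2 | 1/2 | 7/15 |
| Unknown | Bounded | $1/k$ | 1/3 | 1/4 | 1/5 | 1/6 |
| Unknown | Lipschitz | $2/k$ | 1/2 | 1/2 | 2/5 | 1/3 |

For general smoothness and a known density, the root-$N$ rate is attainable if and only if

$$(\alpha+\beta)\Big(1+\frac{2\beta}k\Big)\ge\frac k2.$$

When $\beta>0$, this is weaker than the condition $\alpha+\beta\ge k/2$ of Robins et al. (2009).

### 4.2. A Large Nonprobability Sample

Let $N_A\asymp N_B^a$ with $a\ge1$, again with no linked units. For a known density, the rate $N_B^{-1/2}$ is attainable if and only if

$$a\ge\frac k{2s}-\frac{2\beta}k.$$

For an unknown density, it is attainable if $a>k/(2s)$ and unattainable if $a<k/(2s)$. In either case, if $a$ strictly exceeds both $1$ and the threshold, the rate $N_B^{-1/2}$ can be improved by a power of $N_B$. With $\alpha=1$ and $\beta=0$, both thresholds equal $k/2$. This is the value at which the bias $N_A^{-1/k}$ of matching on all covariates falls to $N_B^{-1/2}$.

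## 5. Conclusion

A known propensity score removes the curse of dimensionality for the population mean. For independent samples, it does not do so for the mean of an unequal-probability survey. The attainable rate depends on the smoothness of the design weights, on whether the covariate density is known, and on the availability of linked units. Our results assume independent draws, bounded outcomes and known smoothness. They do not cover clustered designs or linked units with an unknown density, and the subpolynomial gap in Theorem 2 remains open.

## References

Abadie, A., & Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. *Econometrica*, 74.

Antonelli, J., Cefalu, M., Palmer, N., & Agniel, D. (2018). Doubly robust matching estimators for high dimensional confounding adjustment. *Biometrics*, 74.

Armstrong, T. B., & Kolesár, M. (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. *Econometrica*, 89.

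Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. *Vestnik MGU*, 4.

Chen, Y., Li, P., & Wu, C. (2020). Doubly robust inference with nonprobability survey samples. *Journal of the American Statistical Association*, 115.

Elliott, M. R., & Valliant, R. (2017). Inference for nonprobability samples. *Statistical Science*, 32.

Hou, Y., & Li, Z. (2026). Minimax rates for pointwise CATE estimation: The role of design smoothness. arXiv:2610.18623.

Kalay, A. F. (2021). Double robust mass-imputation with matching estimators. arXiv preprint.

Liu, L., Mukherjee, R., Newey, W. K., & Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

Liu, Z., Li, P., & Wu, C. (2026). Bias and variance of nearest-neighbour mass imputation estimators for integrating probability and nonprobability samples. arXiv:2612.29607.

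Robins, J., Li, L., Tchetgen, E., & van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

Robins, J., Tchetgen Tchetgen, E., Li, L., & van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, 3.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10.

Wu, Y., & Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62.

Yang, S., & Zhang, Y. (2023). Multiply robust matching estimators of average and quantile treatment effects. *Scandinavian Journal of Statistics*, 50.

Zeng, Z., Balakrishnan, S., Han, Y., & Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

## A. Proofs

Write $Pf=\int fp$ and $Qf=\int fq$. The symbol $\|\cdot\|$ is the Lebesgue $L^2$ norm for functions and the operator norm for matrices. Define

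$$H=N_B^{-1/k},\qquad h_m=N_A^{-1/(2\alpha+k)},\qquad h_*=\Big(\frac{H^{2\beta}}{N_AN_B}\Big)^{1/(2s+k)}.$$

Then

$$r_2^2=h_m^{2\alpha}H^k=\frac1{N_AN_Bh_m^k},\qquad r_3^2=h_*^{2s}=\frac{H^{2\beta}}{N_AN_Bh_*^k}.\tag{A.1}$$

### A.1. Proposition 1

In $S_A$ the three coordinates are independent, and $x_2,x_3$ are uniform. The variable $x_3^2-1/3$ is orthogonal to $1,x_1,x_2,x_3$, so the limiting linear prognostic score is $x_2$. The matching therefore depends only on $(x_1,x_2)$.

The scores have densities bounded above and below on the same rectangle in both samples. Hence the distance from a recipient to its farthest match tends to zero in probability. It follows that the average score discrepancy tends to zero, and so does the de-biasing term, which averages discrepancies in the prognostic score. The probability that two given recipients share a donor also tends to zero.

The donor residuals $x_3^2-1/3+\epsilon$ are independent, centered, and independent of the matching. The variance of their imputed average is at most a constant times $N_B^{-1}$ plus a constant times the probability of sharing a donor. So DSM has the same limit as the average of $x_2$ over $S_B$, namely $0$. On the other hand, with $x_3$ uniform,

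$$\mu_B\xrightarrow{p}\frac{E[(x_3^2-1/3)(1+x_3^2)]}{E[1+x_3^2]}=\frac{4/45}{4/3}=\frac1{15}.\qquad\square$$

### A.2. Lemma 1

*The pilot regression.* This step is classical (Stone, 1982). Fit polynomials by least squares on cubes with side in $[h_m/2,h_m]$, using an orthonormal basis as in Section 2.2. Set the fit to zero on a cube if its empirical Gram matrix has an eigenvalue outside $[1/(2L),2L]$. By Bernstein's inequality this has probability at most $C\exp(-cN_Ah_m^k)\le Ch_m^{2\alpha}$. Otherwise the fit has pointwise conditional bias at most $Ch_m^\alpha$ and variance at most $C/(N_Ah_m^k)$. Projection onto a closed convex set containing $m$ does not increase the error. Thus $e=m-\hat m$ satisfies

$$e\in\mathcal H^\alpha(2L),\qquad E\|e\|^2\le Ch_m^{2\alpha}.$$

*The interpolant.* Let $\beta>0$ and $f=\hat w-\tilde w$. Then $f\in\mathcal H^\beta(2L)$, and $f$ vanishes on $B_1$. Call a cube filled if each of its $J^k$ equal subcubes contains a point of $B_1$. The gradient of a polynomial of bounded degree on the unit cube is bounded by a constant times its supremum. So for a large constant $J$, a polynomial of degree less than $\beta$ is bounded on a filled cube by twice its largest absolute value at the sample points there.

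Apply this to the Taylor polynomial of $f$. It gives $|f|\le Ct^\beta$ on a filled cube of side $t$. Since $q\ge L^{-2}$, for each $x$ and each dyadic $t\le1$,

$$\Pr\{|f(x)|>Ct^\beta\}\le J^k\exp(-cN_Bt^k).$$

Summing over dyadic $t\ge H$ gives $E\|f\|^2\le CH^{2\beta}$. Therefore $u=w(1-\hat w/\tilde w)$ satisfies

$$u\in\mathcal H^\beta(C),\qquad E\|u\|^2\le CH^{2\beta}.$$

This also holds for $\beta=0$, where $u=w$.

*Bias.* Let $T_2,T_3$ be the last two terms of (1). Then

$$\hat\mu_B-\mu_B=\Big\{Qe-\frac1{N_B}\sum_{i\in S_B}e(x_i)\Big\}+\{T_2+T_3-Qe\}.$$

The first bracket has second moment at most $CE\|e\|^2/N_B$. Condition on $A_0,A_1,B_1$. Since $Qe=P(ue)+P(\hat we\,w/\tilde w)$, the second bracket has mean

$$P\{\hat we(1-w/\tilde w)\}+\Big\{\sum_Iu_I^\top\Gamma_Ie_I-P(ue)\Big\},\qquad u_I=P(b_Iu),\quad e_I=P(b_Ie).\tag{A.2}$$

The first term is at most $C\|\tilde w-w\|_\infty\|e\|$ in absolute value. Let $\Pi$ be the $L^2(P)$ projection onto the piecewise polynomials. With $\Gamma_I=G_I^{-1}$, the second term equals $-P\{(u-\Pi u)(e-\Pi e)\}$. Taylor approximation bounds its absolute value by $Ch^\beta h^\alpha$.

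*Variance.* This step uses only $\max_I\|\Gamma_I\|\le C$. The conditional variance of $T_2$ is at most $C/N_A$. The term $T_3$ is a two-sample U-statistic with kernel $F=(u/w)(x_i)K(x_i,x_j)\hat e_j$. We have $|K|\le Ch^{-k}$, and $K$ vanishes for points in different cells. Together with Bessel's inequality $\sum_I|e_I|^2\le C\|e\|^2$, this gives

$$E\{E(F\mid x_i)^2\}\le C\|e\|^2,\qquad |E(F\mid x_j,y_j)|\le C,\qquad EF^2\le Ch^{-k}\|u\|^2.$$

By the Hoeffding decomposition, the conditional variance of $T_3$ is at most

$$C\Big\{\frac{\|e\|^2}{N_B}+\frac1{N_A}+\frac{\|u\|^2}{N_AN_Bh^k}\Big\}.\tag{A.3}$$

Taking expectations proves the lemma. $\square$

### A.3. Theorems 1 and 3

We treat Theorem 1 as the case $\lambda=0$, with $1/0=\infty$.

*Upper bounds.* Lemma 1 with $h\in[h_*/2,h_*]$ gives $C(r_1+r_2+r_3)$. If $\lambda>0$, we may instead replace $T_3$ by

$$\frac1{\lambda|B_2|}\sum_{i\in B_2\text{ linked}}\Big(1-\frac{\hat w(x_i)}{w_i}\Big)\{y_i-\hat m(x_i)\}.$$

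Its conditional mean is $P(ue)$ and its conditional variance is at most $C\|u\|^2/(\lambda N_B)$. Using whichever version has the smaller bound proves both upper bounds.

The lower bounds use two elementary results. Fix a smooth function $\varphi$ with compact support in $(-1/2,1/2)^k$, such that $|\varphi|\le1$, $\int\varphi=0$, and $\varphi=1$ on $[-1/8,1/8]^k$. For a cell $I$ of side $h$ and center $x_I$, let $\varphi_I(x)=\varphi((x-x_I)/h)$. For disjoint cells, take $y$ to be Bernoulli with mean

$$m=\tfrac12+\delta h^\alpha\sum_I\xi_I\varphi_I,\qquad\xi_I\in\{-1,1\}.\tag{A.4}$$

This satisfies Assumption 2 when the constant $\delta$ is small.

**Result 1.** *Suppose that two priors, indexed by $t=0,1$, give laws of the data within total variation distance $1/2$. Suppose also that $E_t(\mu_B-\frac12-t\Delta)^2\le\rho^2$ for both $t$. Then the minimax root mean squared error is at least $\Delta/3-\rho$.*

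For any $T$, we have $(T-\frac12)^2+(T-\frac12-\Delta)^2\ge\Delta^2/2$. Integrating against the smaller of the two densities gives $\max_tE_t(T-\frac12-t\Delta)^2\ge\Delta^2/8$. The triangle inequality finishes the argument.

**Result 2.** *Let $p=1$, and let the $\xi_I$ be independent fair signs. Suppose that the survey locations are independent of these signs, and that $n_I$ of them lie in $I$. Given all locations, link indicators and observed outcomes, the $\xi_I$ are independent, and their means $\tau_I$ satisfy*

$$E[\tau_I^2\mid\text{survey locations}]\le8\delta^2h^{2\alpha}(N_Ah^k+\lambda n_I).$$

Independence holds because the likelihood factors over cells. The Kullback–Leibler divergence of Bernoulli$(\frac12+v)$ from Bernoulli$(\frac12)$ is at most $4v^2$. Given the locations and link indicators, the mutual information between $\xi_I$ and the outcomes is therefore at most $4\delta^2h^{2\alpha}$ times the number of outcomes observed in $I$. By Pinsker's inequality, it is at least half the conditional mean of $\tau_I^2$. Averaging gives the result.

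*Lower bound $r_1$.* Take $p=w=1$, and compare $m=1/2$ with $m=1/2+cN_A^{-1/2}$. At most $(1+L)N_A$ outcomes are observed, so Result 1 applies for small $c$ with $\rho=0$.

*Lower bound $r_2$.* Take $p=w=1$ and use (A.4), with fair signs and cells of side $h\in[h_m/2,h_m]$ covering the cube. Put $Z_I=\sum_{i\in S_B}\varphi_I(x_i)$. Since $\int\varphi_I=0$,

$$EZ_I^2=N_Bh^k\|\varphi\|^2,\qquad E[n_IZ_I^2]=\{1+(N_B-1)h^k\}EZ_I^2.$$

Result 2 gives $E[\tau_I^2Z_I^2]\le8(2+L)\delta^2EZ_I^2\le EZ_I^2/2$ for small $\delta$. The expected posterior variance of $\mu_B$ is then

$$\frac{\delta^2h^{2\alpha}}{N_B^2}\sum_IE[(1-\tau_I^2)Z_I^2]\ge c\,r_2^2.$$

*The remaining lower bound.* Put

$$h_0=\min\Big\{h_*,\Big(\frac{H^{2\beta}}{\lambda N_B}\Big)^{1/(2s)}\Big\}.$$

We must prove the bound $ch_0^s$. By the two bounds above, we may assume that $h_0^s\ge6^{k/2}\max(r_1,r_2)$. The same inequality then holds for $r_3$, and (A.1) gives

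$$h_0\le h_*\le\min(H/6,\,h_m).$$

Also $h_m^\alpha H^\beta\ge r_3>r_2=h_m^\alpha H^{k/2}$, so $\beta<k/2$. Fix $\gamma=(\beta+k/2)/2$.

*(i) The priors.* Take $p=1$. Partition the cube into blocks of side $H_0\in[H/2,H]$. The core of a block is the concentric cube of side $H_0/3$. Partition the cores into cells $I$ of side $h\in[h_0/2,h_0]$, and define $m$ by (A.4).

For $l\ge1$, let $H_l=2^{-l}H_0$. Let $\mathcal V_l$ consist of the points of $(H_l/4)\mathbb Z^k$ within sup-distance $H_l/8$ of a core. Consider the bumps $\varphi((x-v)/H_l)$, $v\in\mathcal V_l$. They have three properties:

- Each is supported in a single block, because $5H_l/8<H_0/3$.
- At most $4^k$ bumps of a given level are nonzero at any point.
- At each point of a core, some bump of each level equals one.

Let the $U_{l,v}$ be independent with density $\cos^2(\pi u/2)$ on $[-1,1]$. Define

$$V(x)=\varepsilon H^\beta\sum_{l\ge1}2^{-\gamma l}\sum_{v\in\mathcal V_l}U_{l,v}\,\varphi\Big(\frac{x-v}{H_l}\Big),\qquad w=1+V+\varepsilon h^\beta\sum_I\eta_I\varphi_I.$$

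Level $l$ of $V$ has $\beta$-Hölder norm at most $C\varepsilon2^{-(\gamma-\beta)l}$, which is summable. For a small constant $\varepsilon$, we therefore have $w\in\mathcal H^\beta(L)$ and $1/2\le w\le3/2$. Also $\int w=1$.

Under prior 0, all the $\xi_I$ and $\eta_I$ are independent fair signs. Under prior 1, the $\xi_I$ are independent fair signs and $\eta_I=\xi_I$. Under both, the signs are independent of $V$.

*(ii) Separation.* We have

$$Qm-\tfrac12=\delta\varepsilon h^{s+k}\|\varphi\|^2\sum_I\xi_I\eta_I+\delta h^\alpha\sum_I\xi_I\int\varphi_IV.$$

Under prior 1, the first term equals $\Delta=3^{-k}\delta\varepsilon\|\varphi\|^2h^s$. Under prior 0, it has root mean square at most $Ch^{\alpha+k/2}$. The second term has the same bound under both priors. Finally, $\mu_B-Qm$ has root mean square at most $h^\alpha N_B^{-1/2}$. Since $h\le\min(H,h_m)$, we may take $\rho=Cr_2$ in Result 1.

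*(iii) A more informative experiment.* Replace $S_B$ by a uniform Poisson process of intensity $4N_B$. Each point carries the mark $w(x)$ and, with probability $\lambda$, an outcome. Keeping each point with probability $w(x)/2$ leaves a Poisson$(2N_B)$ number of independent draws from $q$. So the original data can be generated from the new data, without knowing the parameters, except on an event of probability at most $e^{-cN_B}$. It is enough to make the total variation distance at most $1/4$ in the new experiment.

Let $\mathcal D$ consist of all the new data except the marks. Its law is the same under both priors. Given $\mathcal D$, under prior $t$, the $\eta_I$ are independent with means $t\tau_I$. The $U_{l,v}$ keep their prior law and are independent of the signs. Marks in different blocks are thus conditionally independent.

*(iv) Changing one sign.* Let $\mathsf H^2(F,G)=\int(\sqrt{dF}-\sqrt{dG})^2$. Condition on $\mathcal D$ and fix a block. Move from prior 0 to prior 1 by changing the mean of one $\eta_I$ at a time. At such a step, let $F_\pm$ be the laws of the marks in the block given $\eta_I=\pm1$. The step changes $(F_++F_-)/2$ into $\{(1+\tau_I)F_++(1-\tau_I)F_-\}/2$. Bounding $\mathsf H^2$ by the chi-square divergence shows that its squared Hellinger length is at most

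$$\tau_I^2\int\frac{(dF_+-dF_-)^2}{2(dF_++dF_-)}\le\tau_I^2\,\mathsf H^2(F_+,F_-).\tag{A.5}$$

This is zero if $I$ contains no Poisson point. Otherwise take such a point $x\in I$. Let $\ell(x)$ be the least $l\ge1$ for which no other Poisson point is within sup-distance $H_l$ of $x$. We claim that

$$\mathsf H(F_+,F_-)\le C(h/H)^\beta2^{\gamma\ell(x)}.\tag{A.6}$$

If $H_{\ell(x)}<h$, then $2^{\ell(x)}>H/(2h)$. Hence $(h/H)^\beta2^{\gamma\ell(x)}\ge2^{-\beta}$, and (A.6) follows from $\mathsf H\le\sqrt2$.

If $H_{\ell(x)}\ge h$, then $x$ is the only Poisson point in $I$. Some bump of level $\ell(x)$ equals one at $x$ and vanishes at every other Poisson point. Let $U$ be its coefficient, and condition on all other coefficients and all other signs. Flipping $\eta_I$ now has the same effect on the marks as shifting $U$ by at most $2(h/H)^\beta2^{\gamma\ell(x)}$. The square root of the density of $U$ is absolutely continuous on $\mathbb R$, with a derivative of $L^2$ norm $\pi/2$. A shift by $z$ therefore has Hellinger length at most $\pi|z|/2$. Joint convexity of $\mathsf H^2$ removes the conditioning and proves (A.6).

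*(v) Summation.* Let $J(x)$ be the number of Poisson points in the block of $x$. Within each block, apply the triangle inequality and Cauchy–Schwarz to (A.5) and (A.6). Across blocks, use subadditivity of $\mathsf H^2$ for product laws. The squared Hellinger distance between the two conditional laws of all marks is at most

$$C(h/H)^{2\beta}\sum_xJ(x)\,\tau_{I(x)}^2\,4^{\gamma\ell(x)}.$$

Here $x$ runs over the Poisson points in the cores, and $I(x)$ is the cell of $x$. By Result 2 and $1\le n_{I(x)}\le J(x)$, the expectation is at most

$$C\delta^2\frac{h^{2s}}{H^{2\beta}}(N_Ah^k+\lambda)\,E\sum_xJ(x)^24^{\gamma\ell(x)}.\tag{A.7}$$

Given a point at $x$, the other points again form a Poisson process, and their number in a block has bounded mean. The event $\ell(x)>l$ requires another point within distance $H_l$. Bound its indicator by the number of such points. The Mecke formula then gives, for $l\ge1$,

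$$E\sum_xJ(x)^2\le CN_B,\qquad E\sum_xJ(x)^2\,1\{\ell(x)>l\}\le CN_B^2H_l^k\le CN_B2^{-kl}.$$

Since $2\gamma<k$, summing over $l$ shows that the expectation in (A.7) is at most $CN_B$. The choice of $h_0$ gives $N_Bh^{2s}H^{-2\beta}(N_Ah^k+\lambda)\le2$. Thus (A.7) is at most $C\delta^2$.

Total variation is bounded by Hellinger distance, so it is at most $C\delta\le1/4$ for small $\delta$. Result 1 bounds the minimax error below by $ch_0^s-Cr_2$. The error is also at least $cr_2$, and a convex combination of these two bounds gives a constant multiple of $h_0^s$. $\square$

### A.4. Theorem 2

*Upper bound.* Only Step-4 needs to change. Let $D=\lceil C_1\log N_A\rceil$ and $n_0=N_A/(6D)$. Take $h$ within a factor two of

$$\max\{h_*,(C_2\log^2N_A/N_A)^{1/k}\},$$

where first $C_1$ and then $C_2$ are chosen large.

Draw $D$ independent Poisson$(n_0)$ sizes and take disjoint subsamples of $A_0$ with these sizes. If $A_0$ runs out, set $\Gamma_I=0$. This has probability at most $e^{-cN_A}$, and the estimators below are bounded by $Ch^{-k}\le CN_A$. We may therefore analyze the version with an unlimited supply of draws. The subsamples are then independent Poisson processes.

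Let $\tilde G_{I,l}$ be $n_0^{-1}\sum b_I(x_j)b_I(x_j)^\top$, summed over subsample $l$. Replace it by the identity if its spectrum is not contained in $[1/(2L),2L]$. Before replacement it has mean $G_I$, whose spectrum lies in $[1/L,L]$. Bernstein's inequality bounds the probability of replacement by $C\exp(-cn_0h^k)\le CN_A^{-4}$. It follows that

$$\|E\tilde G_{I,l}-G_I\|\le CN_A^{-2},\qquad E\|\tilde G_{I,l}-G_I\|^2\le\frac C{n_0h^k}.$$

Set

$$\Gamma_I=\frac1{2L}\sum_{t=0}^D\prod_{l=1}^t\Big(\mathrm{Id}-\frac{\tilde G_{I,l}}{2L}\Big).$$

Each factor has norm at most $1-1/(4L^2)$, so $\|\Gamma_I\|\le2L$. The factors are independent, so $E\Gamma_I$ is a truncated Neumann series for $(E\tilde G_{I,1})^{-1}$. This gives the first bound below. Telescoping each product against $(\mathrm{Id}-G_I/(2L))^t$ gives the second:

$$\|E\Gamma_I-G_I^{-1}\|\le\frac C{N_A},\qquad E\|\Gamma_I-G_I^{-1}\|^2\le\frac C{n_0h^k}.$$

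The variance bound (A.3) still holds. The mean (A.2) gains the term

$$\sum_Iu_I^\top(\Gamma_I-G_I^{-1})e_I.$$

Given $A_1$ and $B_1$, its summands are independent. Also $|u_I|^2\le Ch^k$ and $\sum_I|e_I|^2\le C\|e\|^2$. Its second moment is therefore at most

$$\frac C{N_A^2}+\frac{CE\|e\|^2}{n_0}\le\frac C{N_A^2}+\frac{Ch_m^{2\alpha}\log N_A}{N_A}\le\frac C{N_A},$$

where the last step uses $\alpha>0$. So the bound of Lemma 1 remains valid, and our choice of $h$ gives the stated upper bound.

For the last statement of the theorem, take $\hat w=0$ and $h$ within a factor two of $(C_2\log^2N_A/N_A)^{1/k}$. The estimator no longer involves the $w_i$. Now $u=w\in\mathcal H^\beta(L)$, so the bias bound is unchanged, and (A.3) is at most $C/N_B$.

*Lower bound.* Theorem 1 gives $\mathcal R'\ge cr$, so it remains to prove the term involving $N_A^{-s/k}$.

*(i) Matching moments.* Now let $D=\lceil\sqrt{2\log N_A}\rceil$. Let $\theta=1+j/D$ with probability $2^{-D}\binom Dj$ for $j=0,\dots,D$, and put $g(\theta)=(-1)^j/\theta^2$. Then $|g|\le1$. A difference of order $D$ annihilates polynomials of degree less than $D$, so

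$$E[g(\theta)\theta^v]=0,\qquad v=2,\dots,D+1.\tag{A.8}$$

The first moment is different. The identity $\sum_j(-1)^j\binom Dj/(z+j)=D!/\{z(z+1)\cdots(z+D)\}$ at $z=D$ gives

$$\kappa:=E[g(\theta)\theta]=2^{-D}\binom{2D}D^{-1}\ge8^{-D}.$$

*(ii) The priors.* Partition the cube into cells of side $h$, chosen so that $\omega=2(N_A+N_B)h^k$ satisfies $2^{-k}e^{-D}\le4\omega\le e^{-D}$. Under prior $t\in\{0,1\}$, draw the following independently across cells:

- a copy $\theta_I$ of $\theta$;
- a sign $\zeta_I$ with $E[\zeta_I\mid\theta_I]=t\,g(\theta_I)$;
- a fair sign $\eta_I$ independent of $(\theta_I,\zeta_I)$.

Let $\bar\theta$ be the average of the $\theta_I$. Set $p=\theta_I/\bar\theta$ on $I$ and $w=1+\varepsilon h^\beta\sum_I\eta_I\varphi_I$. Define $m$ by (A.4) with $\xi_I=\eta_I\zeta_I$. Then $1/2\le p\le2$ and $\int pw=1$, and Assumption 2 holds for small $\delta$ and $\varepsilon$. Moreover,

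$$Qm-\tfrac12=\delta\varepsilon\|\varphi\|^2h^s\,\frac{h^k\sum_I\theta_I\zeta_I}{\bar\theta}.$$

The numerator of the fraction has mean $t\kappa$, and the denominator has mean $3/2$ and is at least one. Both have standard deviation at most $2h^{k/2}$. Put $\Delta=\frac23\delta\varepsilon\|\varphi\|^2\kappa h^s$. Since $h\le N_A^{-1/k}\le h_m$, the root mean square of $\mu_B-\frac12-t\Delta$ is at most

$$Ch^{k/2}+h^\alpha N_B^{-1/2}\le C(r_1+r_2).$$

*(iii) Total variation.* Replace the samples by independent Poisson processes with intensities $2N_A\theta_I$ and $2N_B\theta_Iw$ on cell $I$. Reveal $\eta_I$ whenever $I$ contains a survey point. This determines all the $w_i$. The original data can be generated by subsampling, except with probability at most $2e^{-cN_B}$. In the new experiment the cells are independent.

Given $\theta_I$, the two counts in a cell are independent Poisson variables whose means are proportional to $\theta_I$ and sum to $\omega\theta_I$. They do not depend on the signs. Given the counts and the signs, the rest of the data in the cell does not depend on $\theta_I$.

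If the cell has no donor, its data do not involve $\zeta_I$. If it has no survey point, they involve $\zeta_I$ only through $\eta_I\zeta_I$, which is a fair sign independent of $(\theta_I,\zeta_I)$. So the two laws can differ only where both counts are positive. Changing the prior changes $\Pr(\zeta_I=\pm1\mid\theta_I)$ by $\pm g(\theta_I)/2$. Summing over counts with total $v\ge2$, the total variation distance for one cell is therefore at most

$$\sum_{v\ge2}\frac{\omega^v}{v!}\big|E[g(\theta)\theta^ve^{-\omega\theta}]\big|\le\sum_{\substack{v\ge2,\ j\ge0\\v+j\ge D+2}}\frac{(2\omega)^{v+j}}{v!\,j!}\le\sum_{n\ge D+2}\frac{(4\omega)^n}{n!}\le(4\omega)^{D+2}.$$

The first inequality expands the exponential and uses (A.8). Summing over the $h^{-k}$ cells gives at most

$$8(N_A+N_B)(4\omega)^{D+1}\le CN_Ae^{-D^2}\le C/N_A.$$

Result 1 now yields $\mathcal R'\ge\Delta/3-C(r_1+r_2)$. Together with $\mathcal R'\ge cr$, this gives

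$$\mathcal R'\ge c\Delta\ge c\,8^{-D}\big(e^{-D}/N_A\big)^{s/k}\ge c\,N_A^{-s/k}e^{-C\sqrt{\log N_A}}.\qquad\square$$
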